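\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{{\rm F}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\grad}{{\rm grad}\,}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\Skew}{{\rm Skew}}
\newcommand{\St}{{\rm St}}
\newcommand{\vt}{\vartheta}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\quad$\blacksquare$\medskip}
\allowdisplaybreaks

\begin{document}

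\title{On the Limits of Sandwich Inequalities in Fixed-rank Matrix Optimization: An Example with a Sharp Failure Law for Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Li and Zhang proved that, at stationary points, the Hessian spectra of a fixed-rank problem under embedded and quotient geometries are sandwiched by each other. For particular metrics, they also observed that a small sandwich gap comes with similar gradient flows. We construct an example that shows how far this observation extends.

We run gradient flow on $f(X)=\frac12\|X-M\|_\F^2$, where $M$ is $p\times p$ of rank $r$ with unit nonzero singular values, from a Gaussian initialization of vanishing scale. The metric ranges over the weighted metrics of the subspace-projection quotient geometry, with weights that may depend on both factors and on $M$, and with gap coefficients in $[K^{-1/2},K^{1/2}]$. For fixed $r$ and $1\le K\le2$, we determine the limit as $p\to\infty$ of the largest probability of missing $M$. It equals the probability that the smallest principal angle between two random $r$-planes in $\bbR^{2r}$ is at most $\frac12\arcsin\frac{K-1}{K+1}$. This is zero for the embedded geometry, and for $K=1+c/r$ it tends to $1-\exp(-c/4-c^2/32)$ as $r\to\infty$. Thus, at large rank, a gap ratio arbitrarily close to one can turn success with high probability into rank collapse with high probability, although $M$ is the only stationary point on the manifold.
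\end{abstract}

\section{Introduction}\label{sec:intro}

The manifold $\cM_r$ of rank-$r$ matrices carries an embedded geometry and a large family of quotient geometries. Luo, Li and Zhang \cite{LLZ} proved that these geometries have the same first-order stationary points (FOSPs), second-order stationary points and strict saddles. At a FOSP, each eigenvalue of a quotient Hessian lies between two multiples of the corresponding embedded eigenvalue. The two multipliers are called the \emph{gap coefficients}, and we call their quotient the \emph{gap ratio}.

One would like to use these sandwich inequalities to transfer convergence guarantees. In \cite[Remark 10]{LLZ}, metrics with gap coefficients $(1,1)$ are seen to give the embedded gradient flow, and metrics with coefficients $(1,2)$ give a flow that differs from it by one term. This raises a quantitative question: \emph{if the embedded flow solves a problem from a random start, how close to one must the gap ratio be for a quotient flow to solve it too?}

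On a compact manifold, if all nonoptimal stationary points are strict saddles, then every metric succeeds from almost every start. But $\cM_r$ is not closed, and a trajectory can lose rank without approaching a FOSP. We answer the question for the problem
\begin{equation}\label{eq:problem}
\min_{X\in\cM_r\subset\bbR^{p\times p}} f(X)=\tfrac12\|X-M\|_\F^2,\qquad M=U_*V_*^\top,
\end{equation}
where $p\ge 2r$ and $U_*,V_*\in\bbR^{p\times r}$ have orthonormal columns. Its only FOSP is $M$, and the embedded Hessian there is the identity. We use the small random initialization
\begin{equation}\label{eq:init}
X(0)=\frac{s}{p}L_0R_0^\top,\qquad s=s_p>0,\qquad s_p\to0\ \text{ as }p\to\infty,
\end{equation}
where $L_0,R_0\in\bbR^{p\times r}$ have independent standard Gaussian entries. The sequence $s_p$ may tend to zero at any rate. A trajectory \emph{fails} if it does not converge to $M$.

Let $\cG_K$ be the class of smooth weighted metrics for the factorization $X=UY^\top$ whose gap coefficients lie in $[K^{-1/2},K^{1/2}]$ at every point. The weights may depend on both factors; see Section \ref{sec:metrics}. The class $\cG_1$ contains only the embedded metric. Let $\Theta_r$ be the smallest principal angle between a fixed $r$-plane and a uniformly random $r$-plane in $\bbR^{2r}$, and put
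\begin{equation}\label{eq:Phi}
\alpha_K=\tfrac12\arcsin\frac{K-1}{K+1},\qquad \Phi_r(K)=\bbP(\Theta_r\le\alpha_K).
\end{equation}
Theorems \ref{th:lower} and \ref{th:upper} and Proposition \ref{prop:law} can be summarized as follows.

\begin{theorem}[Informal results]
Consider gradient flow for \eqref{eq:problem} from \eqref{eq:init}, with $r$ fixed and $p\to\infty$.
\begin{itemize}
\item For every $K>1$, some metric in $\cG_K$ makes the flow lose rank asymptotically with probability at least $\Phi_r(K)-o(1)$. This metric depends on $M$, $p$ and $s$, but not on the draw of $X(0)$. It equals the embedded metric wherever $\|X-M\|\le1$.
\item For $1\le K\le2$, no metric in $\cG_K$ fails with probability more than $\Phi_r(K)+o(1)$.
\item We have $\Phi_r(K)\ge1-(\cos\alpha_K)^{r^2}$. For $c\ge0$, $\Phi_r(1+c/r)\to1-e^{-c/4-c^2/32}$ as $r\to\infty$.
\end{itemize}
\end{theorem}

So no gap ratio that is independent of $r$, other than one, transfers convergence with high probability over this class. For this example the correct tolerance is $K-1\asymp1/r$. Table \ref{tab:gap} shows that the gap ratio does not even order the geometries by their reliability.

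\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline
Metric & Gap ratio & Limiting failure probability\\
\hline
Embedded & $1$ & $0$\\
Scaled metric for $X=LR^\top$ (Section \ref{sec:q1}) & $2$ & $0$\\
Worst metric in $\cG_K$, $1\le K\le2$ & at most $K$ & $\Phi_r(K)$\\
Worst metric in $\cG_{1.1}$, $r=128$ & at most $1.1$ & more than $0.99$\\
\hline
\end{tabular}
\caption{Gap ratios and failure probabilities for \eqref{eq:problem} and \eqref{eq:init} as $p\to\infty$.}\label{tab:gap}
\end{table}

\subsection{Related Literature}

First, the comparison of fixed-rank geometries in \cite{LLZ} is complemented by the analyses of quotient metrics in \cite{DGHG,ZHVZ}. The scaled metric comes from \cite{MAS} and underlies scaled gradient descent \cite{TMC}. These works analyze algorithms for specific metrics. We determine the worst case over all weighted metrics with given gap coefficients.

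Second, the rank-deficient limit points in our example are known. Hou, Li and Zhang \cite{HLZ20,HLZ21} call them spurious critical points. They proved high-probability convergence results for embedded Riemannian gradient descent from a random start. For positive semidefinite targets with distinct eigenvalues, they also proved almost sure avoidance of the spurious points of rank $r-1$. Global convergence of scaled gradient descent for matrix factorization was studied in \cite{JWPFM}. Our statements at $K=1$ are in the spirit of these results; the contribution here concerns $K>1$.

Third, Levin, Kileel and Boumal \cite{LKB} introduced the term apocalypse for a sequence whose stationarity measure vanishes although its limit is not stationary. They gave an objective and an initial point from which the method of \cite{SU} follows one. That example, like \cite[Example 1.1]{HLZ21}, uses a specially chosen start. We keep the start random and perturb the metric. We know of no earlier result that relates the size of this perturbation to the probability of failure.

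Finally, several of our tools are borrowed. The factor equations are those of dynamical low-rank approximation \cite{KL}, written in a different gauge. Sums and differences of the two factors were used in \cite{YD} to analyze asymmetric factorization. Invariant cones and feedback linearization are standard devices in dynamics and control. The large-rank limit rests on Edelman's law for the least singular value \cite{Ede}.

\subsection{Organization of the Paper}

Section \ref{sec:flows} describes the metrics and their flows. Section \ref{sec:procedure} reduces the initial stage of the flow to an inequality for one angle. We construct the failing metrics in Section \ref{sec:lower} and prove the matching bound in Section \ref{sec:upper}. Section \ref{sec:q1} treats the full-rank factorization, and Section \ref{sec:conclusion} concludes. The random matrix computations are in Appendix \ref{app:law}.

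\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, and $\sigma_i$ for the $i$-th largest singular value. The symmetric and skew-symmetric parts of a square matrix are $\Sym(\cdot)$ and $\Skew(\cdot)$. The set $\St(r,p)$ consists of the $p\times r$ matrices with orthonormal columns. For $U\in\St(r,p)$, let $P_U=UU^\top$ and $P_U^\perp=I-P_U$. Vectors in $\bbR^r$ are \emph{row} vectors, with Euclidean norm $|\cdot|$. Throughout, $\Lambda=\sqrt K$, and $\grad f$ is the embedded Riemannian gradient.

For $u\ne0$ and $v$ in $\bbR^r$, define the symmetric matrix
\[
\cE(u,v)=\frac{u^\top v+v^\top u-(uv^\top)I}{|u|^2}.
\]
If $u,v$ are unit vectors, it exchanges them and acts as the scalar $-uv^\top$ on their orthogonal complement. By scaling,
\begin{equation}\label{eq:swap}
u\,\cE(u,v)=v,\qquad \|\cE(u,v)\|=|v|/|u|.
\end{equation}

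\section{Gradient Flows Under Embedded and Quotient Geometries}\label{sec:flows}

Write $X\in\cM_r$ as $X=USV^\top$, with $U,V\in\St(r,p)$ and $S$ symmetric positive definite. This factorization is unique up to
\begin{equation}\label{eq:gauge}
(U,S,V)\mapsto(UO,O^\top SO,VO),\qquad O^\top O=I.
\end{equation}

\subsection{Weighted Metrics and Their Gap Coefficients}\label{sec:metrics}

The subspace-projection geometry, denoted $\cM_r^{q_3}$ in \cite{LLZ}, uses $X=UY^\top$ with $Y=VS$. A tangent vector is represented as $\xi=\theta_UY^\top+U\theta_Y^\top$ with $U^\top\theta_U=0$. Its squared length is
\[
\tr(W_1\theta_U^\top\theta_U)+\tr(W_2\theta_Y^\top\theta_Y),
\]
where the weights $W_1,W_2$ are smooth, positive definite, and transform as $W_i\mapsto O^\top W_iO$ under \eqref{eq:gauge}. In \cite{LLZ}, the weights of this geometry are written as functions of $Y$, and those of the full-rank factorization as functions of both factors. \emph{We allow dependence on both $U$ and $Y$}, and our construction uses this freedom.

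Put $A=W_2^{-1}$ and $B=SW_1^{-1}S$. Then $\cA=UAU^\top$ and $\cB=VBV^\top$ are smooth functions of $X$, and the metric is
\begin{equation}\label{eq:metric}
g_X(\xi,\xi)=\|A^{-1/2}U^\top\xi\|_\F^2+\|P_U^\perp\xi VB^{-1/2}\|_\F^2 .
\end{equation}
The choice $A=B=I$ gives the embedded metric. The gap coefficients of \cite[Theorem 7]{LLZ} are the smallest and the largest of the eigenvalues of $A$ and $B$. We therefore define
\[
\cG_K=\{\text{metrics \eqref{eq:metric} with }\Lambda^{-1}I\preceq A,B\preceq\Lambda I\text{ at every point of }\cM_r\}.
\]
For $g\in\cG_K$ we have $\Lambda^{-1}g_X(\xi,\xi)\le\|\xi\|_\F^2\le\Lambda g_X(\xi,\xi)$. At a FOSP, the Hessian quadratic form does not depend on the metric. Hence \cite[Theorem 2]{LLZ} gives the sandwich inequalities with coefficients $\Lambda^{-1}$ and $\Lambda$, for every objective and at every FOSP.

The gradient flow of \eqref{eq:problem} under \eqref{eq:metric} is
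\begin{equation}\label{eq:flow}
\dot X=\cA(M-X)+P_U^\perp M\cB .
\end{equation}

\subsection{Overlap Coordinates and Limit Points}

We track the following $r\times r$ matrices:
\[
F=U_*^\top U,\quad G=V_*^\top V,\quad C=F^\top G=U^\top MV,\quad Z=F+G,\quad D=F-G.
\]
The matrices $F,G,C$ have spectral norm at most one. Let $C_s=\Sym(C)$ and $C_a=\Skew(C)$. For $w\in\bbR^r$, the associated \emph{rows} are
\[
x=wF,\quad y=wG,\quad z=x+y,\quad d=x-y,\quad n=y-xC .
\]

\begin{lemma}[Equations for the Overlaps]\label{lm:ode}
A solution of \eqref{eq:flow} has a factorization $USV^\top$, with any prescribed initial factorization, such that for a skew-symmetric $\Omega$,
\begin{equation}\label{eq:ode}
\begin{gathered}
\dot F=(G-FC)BS^{-1}+F\Omega,\qquad \dot G=(F-GC^\top)AS^{-1}-G\Omega,\\
\dot S+\Omega S+S\Omega=A(C-S).
\end{gathered}
\end{equation}
In particular, the rank of $[F\ \,G]$ is constant in time.
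\end{lemma}

\pf{Lemma \ref{lm:ode}} The symmetric and skew-symmetric parts of the last equation determine $\dot S$ and $\Omega$. Solve it together with
\[
\dot U=P_U^\perp MVBS^{-1}+U\Omega,\qquad \dot V=P_V^\perp M^\top UAS^{-1}-V\Omega .
\]
These equations preserve orthonormality. The derivative of $USV^\top$ is
\[
P_U^\perp M\cB+UA(C-S)V^\top+\cA MP_V^\perp,
\]
which equals the right side of \eqref{eq:flow}. Multiplying $\dot U$ by $U_*^\top$ and $\dot V$ by $V_*^\top$ gives \eqref{eq:ode}. Along the solution, the derivative of $[F\ \,G]$ is $[F\ \,G]$ times a $2r\times2r$ matrix, so its rank is preserved. \done

Let $\cS=\{U_*\Pi V_*^\top:\Pi=\Pi^\top=\Pi^2\}$, in which $M$ is an isolated point. Each $X\in\cS\setminus\{M\}$ has rank less than $r$ and $f(X)\ge1/2$. Such a point is not stationary even for the bounded-rank problem, since the segment from $X$ to $M$ is feasible.

\begin{lemma}[Possible Limit Points]\label{lm:limit}
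The only FOSP of \eqref{eq:problem} is $M$. If $g\in\cG_K$ and a solution of \eqref{eq:flow} exists for all $t\ge0$, then ${\rm dist}(X(t),\cS)\to0$.
\end{lemma}

\pf{Lemma \ref{lm:limit}} Take a bounded sequence in $\cM_r$ along which $\grad f\to0$, and pass to a subsequence on which $U,S,V$ converge. Its limit satisfies $X=P_UM=MP_V$. Hence $X=U_*\Pi V_*^\top$ with the symmetric matrix $\Pi=U_*^\top P_UU_*$. The identity $X^\top X=M^\top X$ gives $\Pi^2=\Pi$, so $X\in\cS$. Constant sequences give the first claim.

Along \eqref{eq:flow}, $\dot f\le-\Lambda^{-1}\|\grad f\|_\F^2$. Thus the trajectory and its speed are bounded. By the first paragraph, it spends only a finite total time outside any neighborhood of $\cS$. Together with bounded speed, this gives the second claim. \done

\section{A Procedure for Comparing the Flows}\label{sec:procedure}

Suppose $[F\ \,G]$ has rank $r$. For $w\ne0$, define $\vt(w)\in[0,\pi/2]$ by
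\begin{equation}\label{eq:angle}
\tan^2\vt(w)=\frac{zSz^\top}{dSd^\top}.
\end{equation}
Let $\vt_1\le\dots\le\vt_r$ be the min-max values of $\vt(w)$, and put $\rho_i=\tan\vt_i$. Equivalently, the numbers $\sin^2\vt_i$ are the eigenvalues of the definite pencil $(ZSZ^\top,\,ZSZ^\top+DSD^\top)$. When $r=1$, set $\vt_2=\pi/2$ and $\rho_2=\infty$. These quantities are unchanged by \eqref{eq:gauge} and by positive scaling of $X$.

Where $0<\vt_1<\vt_2$, the minimizer $w$ is unique up to scale and can locally be chosen smoothly. There the time derivative of $\vt_1$ equals that of $\vt(w)$ with the minimizer held fixed.

\subsection{Outline of the Procedure}

At $M$ all the angles equal $\pi/2$, so a trajectory fails if $\vt_1$ stays small.
\begin{itemize}
\item {\bf Step 1: Identify the initial stage.} After rescaling, the overlaps obey a linear system. In that system, weights from $\cG_K$ can drive $\vt_1$ to zero if it starts below $\alpha_K$, and cannot if it starts above $\alpha_K$.
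\item {\bf Step 2: Keep a small angle small.} Once the overlaps grow, the linear approximation is no longer valid. We design a weight that controls $\vt_1$ for all time, and use two Lyapunov functions to show that it stays near the identity.
\item {\bf Step 3: Show that a large angle is safe.} For $K\le2$, a trajectory that reaches $\vt_1>\pi/4$ with $\|X\|\le1$ converges to $M$ under every metric in $\cG_K$.
\end{itemize}

\subsection{The Initial Stage}

Put $\tau=t/s$, $\hat F=\sqrt pF$, $\hat G=\sqrt pG$, $\hat S=S/s$ and $\hat\Omega=s\Omega$. With primes denoting $\tau$-derivatives, \eqref{eq:ode} becomes
\begin{equation}\label{eq:rescaled}
\begin{gathered}
\hat F'=(\hat G-\hat FC)B\hat S^{-1}+\hat F\hat\Omega,\qquad
\hat G'=(\hat F-\hat GC^\top)A\hat S^{-1}-\hat G\hat\Omega,\\
\hat S'+\hat\Omega\hat S+\hat S\hat\Omega=A(C-s\hat S),\qquad C=\hat F^\top\hat G/p .
\end{gathered}
\end{equation}
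The dimension of this system does not depend on $p$. Setting the parameters $(1/p,s)$ to $(0,0)$ and $\hat S(0)=I$ gives the \emph{limit system}
\begin{equation}\label{eq:limit}
\hat F'=\hat GB,\qquad \hat G'=\hat FA,\qquad \hat S\equiv I.
\end{equation}
For these two systems we form the rows from $\hat F,\hat G$, which does not change the angles.

\begin{lemma}[The Initial Overlaps]\label{lm:init}
The matrices $F_0=U_*^\top L_0$ and $G_0=V_*^\top R_0$ are independent and standard Gaussian. The matrix $X(0)$ has a factorization for which $(\hat F,\hat G,\hat S)-(F_0,G_0,I)\to0$ in probability. The angle $\vt_1$ of $(F_0,G_0,I)$ has the law of $\Theta_r$. This law has no atoms, and $\vt_1<\vt_2$ almost surely.
\end{lemma}

\pf{Lemma \ref{lm:init}} The first claim follows from rotation invariance. The matrices $P_1=(L_0^\top L_0/p)^{1/2}$ and $P_2=(R_0^\top R_0/p)^{1/2}$ tend to $I$ in probability. So do both factors of the polar decomposition $P_1P_2=O\hat S$. Take $U=L_0P_1^{-1}O/\sqrt p$ and $V=R_0P_2^{-1}/\sqrt p$.

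The row space of $[F_0\ \,G_0]$ is a uniformly random $r$-plane. When $S=I$, \eqref{eq:angle} is the angle between $(x,y)$ and the $r$-plane $\{x+y=0\}$. Finally, a repeated or prescribed eigenvalue of the pencil forces a nonzero polynomial in $(F_0,G_0)$ to vanish, which has probability zero. \done

\begin{lemma}[A Sharp Inequality for the Angle]\label{lm:angle}
In \eqref{eq:limit}, fix $w$ and a time at which $\vt=\vt(w)\in(0,\pi/2)$. If $\|A-aI\|\le b$ and $\|B-aI\|\le b$, then
\[
\vt'\ge a\sin2\vt-b .
\]
Equality holds for $A=aI-bH$ and $B=aI+bH$, where $H=\cE(d/|d|,z/|z|)$.
\end{lemma}

\pf{Lemma \ref{lm:angle}} Scale $w$ so that at the given time $|d|=1$ and $z=\rho u$, where $|u|=1$ and $\rho=\tan\vt$. Since $z'=xA+yB$ and $d'=yB-xA$,
\[
\rho'=z'u^\top-\rho\,d'd^\top=\tfrac12(z+d)A(u+\rho d)^\top+\tfrac12(z-d)B(u-\rho d)^\top .
\]
For $A=B=aI$ this equals $2a\rho$. We have $|z\pm d|=|u\pm\rho d|$ and $|z+d|^2+|z-d|^2=2(1+\rho^2)$. So the deviations from $aI$ contribute at least $-b(1+\rho^2)$. For the stated weights they contribute $-b(1+\rho^2)\,dHu^\top$, and $dHu^\top=1$ by \eqref{eq:swap}. Divide by $1+\rho^2$. \done

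For $\cG_K$, the lemma applies with
\begin{equation}\label{eq:ab}
a=\tfrac12(\Lambda+\Lambda^{-1}),\qquad b=\tfrac12(\Lambda-\Lambda^{-1}),\qquad b/a=\tanh(\log\Lambda)=\sin2\alpha_K .
\end{equation}
This is the origin of the threshold in \eqref{eq:Phi}. The next proposition is proved in Appendix \ref{app:law}.

\begin{proposition}[Size of $\Phi_r$]\label{prop:law}
We have $\Phi_1(K)=2\alpha_K/\pi$ and $\Phi_r(K)\ge1-(\cos\alpha_K)^{r^2}$. For every $c\ge0$,
\[
\lim_{r\to\infty}\Phi_r(1+c/r)=1-\exp(-c/4-c^2/32).
\]
\end{proposition}

\section{Rank Collapse Under Nearly Embedded Metrics}\label{sec:lower}

Let $\cO\subset\cM_r$ be the open set on which $[F\ \,G]$ has rank $r$ and $0<\vt_1<\min\{\vt_2,\pi/4\}$. For $X\in\cO$, let $z,d,n$ be the rows associated with the minimizer $w$. Let $\Omega_0$ solve $\Omega_0S+S\Omega_0=C_a$. Wherever $n\ne0$, define the \emph{holding weights}
\begin{equation}\label{eq:hold}
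\begin{gathered}
A=I,\qquad B=I+E,\qquad E=\cE(n,h),\\
h=dS\Omega_0-z(I-C_s)-6\,\tr(S^{-1})\,zS .
\end{gathered}
\end{equation}
The matrix $E$ does not depend on the normalization of $w$, and it transforms as $O^\top EO$ under \eqref{eq:gauge}. So $VEV^\top$ is a smooth function of $X$. It is also unchanged by positive scaling of $X$.

The first term of $h$ cancels the rotation that feeds $d$ into $z$. The main difficulty is to show that this correction remains small for all time.

\begin{proposition}[Holding the Angle for All Time]\label{prop:trap}
For $r\ge1$ and $0<\kappa\le1$, there is $\beta_0=\beta_0(r,\kappa)>0$, independent of $p$, with the following property. Suppose $X_1\in\cO$ satisfies
\[
\sigma_1(X_1)\le2\sigma_r(X_1),\qquad \|F\|_\F+\|G\|_\F\le\beta_0,\qquad \rho_1\le\beta_0,\qquad\rho_2>\kappa .
\]
Then the solution of \eqref{eq:flow} with the weights \eqref{eq:hold}, started at $X_1$, exists in $\cO\cap\{n\ne0\}$ for all $t\ge0$. Along it, $\rho_1$ decreases, $\|E\|\le\kappa/20$, and $\sigma_r(X(t))\le6re^{-t}\sigma_r(X_1)$.
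\end{proposition}

\pf{Proposition \ref{prop:trap}} Step 1 changes variables. Steps 2 and 3 control $\rho_1$ and $\rho_2$ under a bootstrap assumption. Step 4 gives the Lyapunov estimates, and Step 5 closes the bootstrap.

{\bf Step 1.} Let $s_1=\sigma_r(X_1)$. Replace $X$ by $e^tX/s_1$, and use the time $\theta=(e^t-1)/s_1$. This leaves $U,V,E$ and the angles unchanged. In this proof, $X$ and $S$ denote the new variables, and primes denote $\theta$-derivatives. With $\Gamma=P_U^\perp MV$, equations \eqref{eq:flow} and \eqref{eq:ode} give
\begin{equation}\label{eq:tilde}
X'=P_UM+\Gamma(I+E)V^\top,\qquad S'=C_s,\qquad \Omega S+S\Omega=C_a .
\end{equation}
In particular $\Omega=\Omega_0$. For every fixed $w$, adding and subtracting the equations for $x$ and $y$ gives
\begin{equation}\label{eq:rows}
z'S=z(I-C_s)-dS\Omega+nE,\qquad d'S=-d(I+C_s)-zS\Omega+nE .
\end{equation}
Consequently,
\begin{equation}\label{eq:forms}
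\begin{split}
(zSz^\top)'&=z(2I-C_s)z^\top-2dS\Omega z^\top+2nEz^\top,\\
(dSd^\top)'&=-d(2I+C_s)d^\top-2zS\Omega d^\top+2nEd^\top .
\end{split}
\end{equation}
We will use the identities
\begin{equation}\label{eq:ident}
n=\tfrac12\big(z(I-C)-d(I+C)\big),\quad C_s=\tfrac14(Z^\top Z-D^\top D),\quad C_a=\Skew(D^\top G).
\end{equation}
In an eigenbasis of $S$, we have $(S\Omega)_{ij}=\frac{\sigma_i}{\sigma_i+\sigma_j}(C_a)_{ij}$. Hence $\|S\Omega\|\le\|C_a\|_\F\le\|D\|_\F$. Also $I\preceq S(0)\preceq2I$, so $\|S\|\le2+\theta$.

Put $\varepsilon=(2+\theta)\rho_1$ and $c_1=6+36r$. Consider the maximal interval starting at $0$ on which the solution exists and
\begin{equation}\label{eq:boot}
S\succ I/2,\qquad \|D\|_\F<\kappa/120,\qquad c_1\varepsilon<\kappa/40 .
\end{equation}
For small $\beta_0$ these inequalities hold initially, and the estimate for $n$ below shows that $E$ is defined at $X_1$.

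{\bf Step 2.} Let $w$ be the minimizer. From $zSz^\top=\rho_1^2\,dSd^\top$ and $I/2\preceq S\preceq(2+\theta)I$, we get $|z|\le\varepsilon|d|$ and $|zS|\le\varepsilon|d|$. By \eqref{eq:ident}, $|d(I+C)|\ge(1-\|D\|^2/4)|d|$. With $m=\tr(S^{-1})\le2r$, it follows that
\[
|n|\ge\big(\tfrac12-\tfrac18\|D\|^2-\varepsilon\big)|d|\ge|d|/3,\qquad
|h|\le\big(\|D\|_\F+(2+12r)\varepsilon\big)|d|\le\kappa|d|/60 .
\]
Therefore \eqref{eq:swap} gives
\begin{equation}\label{eq:Ebound}
\|E\|\le3\|D\|_\F+c_1\varepsilon\le\kappa/20 .
\end{equation}

Since $nE=h$, equation \eqref{eq:rows} reduces to $z'=-6mz$ for this row. Using $|v|^2\le m\,vSv^\top$ and \eqref{eq:forms}, we obtain
\[
-13m\le(\log zSz^\top)'\le-11m,\qquad -4m\le(\log dSd^\top)'\le0 .
\]
Thus $-7m\le(\log\rho_1)'\le-3m$. As $(2+\theta)^{-1}\le m\le2r$, the ratio $\rho_1$ decreases and
\begin{equation}\label{eq:decay}
\rho_1(\theta)\ge e^{-14r\theta}\rho_1(0),\qquad \varepsilon(\theta)\le\frac{8\beta_0}{(2+\theta)^2},\qquad \int_0^\theta\varepsilon^2\le3\beta_0^2 .
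\end{equation}

{\bf Step 3.} Now let $w$ be arbitrary and fixed. We have $|n|\le|z|+|d|$ by \eqref{eq:ident}, and $\|S\Omega\|,\|E\|\le\kappa/20$. Then \eqref{eq:forms} gives
\[
(zSz^\top-\kappa^2dSd^\top)'\ge\tfrac9{10}(|z|^2+\kappa^2|d|^2)-\tfrac25\kappa|z||d|\ge0 .
\]
Initially the form $zSz^\top-\kappa^2dSd^\top$ is positive definite on an $(r-1)$-dimensional space of vectors $w$. It remains so, and hence $\rho_2>\kappa$ throughout.

{\bf Step 4.} The first Lyapunov function is
\[
\psi=\tr S-\langle M,X\rangle=\tr\big(S(I-C_s)\big)\ge0,\qquad \psi(0)\le4r .
\]
Since $\|\Gamma\|_\F^2=\|G\|_\F^2-\|C\|_\F^2\ge\|G\|_\F^2-\|F\|_\F^2$, we have
\[
\tr\, C-\|F\|_\F^2\le\tfrac12(\|G\|_\F^2-\|F\|_\F^2)\le\tfrac12\|\Gamma\|_\F^2.
\]
So \eqref{eq:tilde} and \eqref{eq:Ebound} yield
\begin{equation}\label{eq:psi}
\psi'=\tr\, C-\|F\|_\F^2-\langle\Gamma,\Gamma(I+E)\rangle\le-\tfrac14\|\Gamma\|_\F^2,\qquad \int_0^\theta\|\Gamma\|_\F^2\le16r .
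\end{equation}

The second Lyapunov function measures asymmetry, after a rotation of the right-hand space. At $\theta=0$, write $U=U_*F+\tilde U(I-F^\top F)^{1/2}$, where $\tilde U\in\St(r,p)$ is orthogonal to $U_*$. Then $\|U-\tilde U\|_\F\le\sqrt2\|F\|_\F$. Define $\tilde V$ in the same way, and choose a constant orthogonal matrix $J$ with $J[V_*\ \,\tilde V]=[U_*\ \,\tilde U]$. Replacing $X,M,V,V_*$ by $XJ^\top,MJ^\top,JV,JV_*$ preserves \eqref{eq:tilde} and the matrices $F,G,S,E,\Gamma$. We may thus assume that $V_*=U_*$ and that initially $\|U-V\|_\F\le\sqrt2\beta_0$. Put
\[
\phi=\tr S-\tr X=\tfrac12\|(U-V)S^{1/2}\|_\F^2 .
\]
Then $\phi(0)\le2\beta_0^2$. By \eqref{eq:boot}, $\|D\|_\F\le\|U-V\|_\F\le2\sqrt\phi$.

Using \eqref{eq:tilde} and $U^\top\Gamma=0$,
\[
\phi'=\tr\, C+\tr(CV^\top U)-\|F\|_\F^2-\|G\|_\F^2-\langle\Gamma E,V-U\rangle .
\]
Here $2\,\tr\, C=\|F\|_\F^2+\|G\|_\F^2-\|D\|_\F^2$ and $2\,\tr(CV^\top U)\le\|F\|_\F^2+\|G\|_\F^2$. By \eqref{eq:Ebound} and Young's inequality,
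\begin{align*}
\phi'&\le-\tfrac12\|D\|_\F^2+2\|\Gamma\|_\F\big(3\|D\|_\F+c_1\varepsilon\big)\sqrt\phi\\
&\le-\tfrac14\|D\|_\F^2+37\|\Gamma\|_\F^2\,\phi+c_1^2\varepsilon^2 .
\end{align*}
Gr\"onwall's inequality, with \eqref{eq:decay} and \eqref{eq:psi}, now gives
\begin{equation}\label{eq:gronwall}
\phi(\theta)+\tfrac14\int_0^\theta\|D\|_\F^2\le c_2\beta_0^2,\qquad c_2=(2+3c_1^2)e^{592r}.
\end{equation}

{\bf Step 5.} We have $S'=C_s\succeq-\frac14\|D\|_\F^2I$. Thus \eqref{eq:decay} and \eqref{eq:gronwall} imply
\[
S\succeq(1-c_2\beta_0^2)I,\qquad\|D\|_\F\le2\sqrt{c_2}\,\beta_0,\qquad\varepsilon\le2\beta_0 .
\]
Choose $\beta_0<\kappa/2$ so small that these bounds give \eqref{eq:boot} with a fixed margin.

On a bounded time interval, $[F\ \,G]$ solves a linear system with bounded coefficients, so its $r$-th singular value is bounded below. So are $\rho_1$, $\rho_2-\rho_1$ and $|n|/|d|$ for the minimizing row. The solution therefore stays in a compact subset of $\cO\cap\{n\ne0\}$. Hence the maximal interval is $[0,\infty)$.

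Finally, a unit minimizer has $|z|\le\varepsilon|d|\le1$, so $\sigma_r(Z)\le1$. By \eqref{eq:ident}, the positive semidefinite matrix $I-C_s$ has an eigenvalue of at least $3/4$. Therefore $\frac34\sigma_r(S)\le\psi\le4r$. Returning to the original variables completes the proof. \done

We now combine the holding weights with the extremal weights of Lemma \ref{lm:angle} to obtain our first main result.

\begin{theorem}[Lower Bound on the Failure Probability]\label{th:lower}
Fix $r\ge1$ and $K>1$. There are metrics $g_p\in\cG_K$, equal to the embedded metric on $\{\|X-M\|\le1\}$, for which the following holds with probability at least $\Phi_r(K)-o(1)$ as $p\to\infty$. The gradient flow of \eqref{eq:problem} from \eqref{eq:init} exists for all $t\ge0$, satisfies $\sigma_r(X(t))=O(e^{-t})$, and has all its accumulation points in $\cS\setminus\{M\}$. In particular, $f(X(t))\ge1/2$ for all $t$.
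\end{theorem}

\pf{Theorem \ref{th:lower}} For small $\delta>0$, let $\cK_\delta$ be the compact set of triples $(\hat F,\hat G,I)$ such that the $r$ singular values of $[\hat F\ \,\hat G]$ lie in $[\delta,1/\delta]$ and
\[
\delta\le\vt_1\le\alpha_K-\delta,\qquad\vt_2\ge\vt_1+\delta .
\]
By Lemma \ref{lm:init}, $\bbP((F_0,G_0,I)\in\cK_\delta)\to\Phi_r(K)$ as $\delta\to0$. It suffices to achieve this probability, up to $o(1)$, for each fixed $\delta$. We can then let $\delta\to0$ slowly with $p$.

{\bf Step 1: The weights.} Choose $\mu>1$ with $\mu\sin(2\alpha_K-2\delta)<\sin2\alpha_K$. At points of $\cO$ with $\mu\sin2\vt_1<\sin2\alpha_K$, use the minimizing row to define
\begin{gather*}
\gamma={\rm artanh}(\mu\sin2\vt_1),\qquad H=\cE(d/|d|,z/|z|),\\
A_1=(\cosh\gamma)I-(\sinh\gamma)H,\qquad B_1=(\cosh\gamma)I+(\sinh\gamma)H .
\end{gather*}
Their eigenvalues lie in $[e^{-\gamma},e^\gamma]$, which is contained in $(\Lambda^{-1},\Lambda)$ by \eqref{eq:ab}.

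Let $\kappa=\min\{\delta/2,1-\Lambda^{-1}\}$. Take $0<\beta<\delta/4$ with $\tan\beta\le\beta_0(r,\kappa)$; it will be decreased in Step 2, independently of $p$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ below $\beta$ and to $1$ above $2\beta$. Set
\begin{equation}\label{eq:blend}
(A,B)=\chi(\vt_1)\,(A_1,B_1)+(1-\chi(\vt_1))\,(I,I+E),
\end{equation}
omitting the second term when $\vt_1>2\beta$. Let $\cO'\subset\cO$ be the open set on which these expressions are defined and the eigenvalues of $A,B$ lie in $(\Lambda^{-1},\Lambda)$.

{\bf Step 2: The limit system.} Run \eqref{eq:limit} with the weights \eqref{eq:blend}, evaluated at $C=0$ and $S=I$, from a point of $\cK_\delta$. Under $(A_1,B_1)$, Lemma \ref{lm:angle} gives
\[
\vt_1'=-(\mu-1)\cosh\gamma\,\sin2\vt_1 .
\]
Under $(I,I+E)$, the minimizing row has $n=(z-d)/2$, $h=-(1+6r)z$, $z'=-6rz$ and $d'=-d+h$. Hence $\|E\|=O(\rho_1)$ and $(\log\rho_1)'=1-6r+O(\rho_1)$. The derivative $\vt_1'$ is linear in the weights. So for small $\beta$, there are constants $c_3,c_4>0$ such that under \eqref{eq:blend},
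\[
-c_4\vt_1\le\vt_1'\le-c_3\vt_1 .
\]

We next show that $\vt_1$ stays simple. Fix an $(r-1)$-dimensional space of vectors $w$ on which initially $\vt(w)\ge\vt_1+\delta$. While $\vt_1\ge2\beta$, Lemma \ref{lm:angle} gives
\[
(\vt(w)-\vt_1)'\ge\cosh\gamma\,\big(\sin2\vt(w)-\sin2\vt_1\big).
\]
This is positive when $\vt(w)=\vt_1+\delta$, because $\vt_1+\delta\le\alpha_K<\pi/4$. So $\vt(w)\ge\vt_1+\delta$ persists during this period.

Once $\vt_1\le2\beta$, both weights are $I+O(\beta)$, and $\vt(w)'\ge\sin2\vt(w)-O(\beta)$. For small $\beta$ this is positive at $\vt(w)=\delta$. Thus $\vt_2\ge\delta$ and $\vt_2-\vt_1\ge\delta/2$ at all times, and the weights remain strictly admissible. Also $[\hat F\ \,\hat G]$ solves a linear system with bounded coefficients. The solution therefore exists for all $\tau\ge0$. At some time $T$, common to all of $\cK_\delta$, it has $\vt_1<\beta/2$.

{\bf Step 3: Finite $p$.} With the weights \eqref{eq:blend}, the system \eqref{eq:rescaled} is smooth in $(\hat F,\hat G,\hat S)$ and in the parameters $(1/p,s)$. Its open domain contains the compact family of trajectories of Step 2 over $[0,T]$. By continuous dependence, there is a compact neighborhood $\mathcal N$ of $\cK_\delta$ with the following property for all large $p$. Every solution from $\mathcal N$ stays in the domain until $\tau=T$, and at that time
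\[
0<\vt_1<\beta,\quad\vt_2>\delta/2,\quad\sigma_1(S)\le2\sigma_r(S),\quad\|F\|_\F+\|G\|_\F=O(p^{-1/2}).
\]
Proposition \ref{prop:trap} applies from then on, since \eqref{eq:blend} equals \eqref{eq:hold} while $\vt_1<\beta$. The bound $\|E\|\le\kappa/20$ and the choice of $\kappa$ keep the trajectory in $\cO'$.

Let $\mathcal C_p\subset\cM_r$ be the compact set of matrices that have a factorization with $(\hat F,\hat G,\hat S)\in\mathcal N$. All trajectories from $\mathcal C_p$ stay in $\cO'$ forever, with $\sigma_r(X(t))=O(e^{-t})$ uniformly. By Lemma \ref{lm:init},
\[
\bbP(X(0)\in\mathcal C_p)\ge\bbP((F_0,G_0,I)\in\cK_\delta)-o(1).
\]

{\bf Step 4: A global metric.} Let $\mathcal T_p\subset\cO'$ be the union of these forward trajectories. For each $\eta>0$, they meet $\{\sigma_r\ge\eta\}$ only during a common bounded time interval. So $\mathcal T_p\cap\{\sigma_r\ge\eta\}$ is compact, and $\mathcal T_p$ is closed in $\cM_r$.

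Choose a smooth function $\zeta:\cM_r\to[0,1]$ that equals one on $\mathcal T_p$ and has support in $\cO'$. The weights $I+\zeta(A-I)$ and $I+\zeta(B-I)$ define a metric $g_p\in\cG_K$ with the same trajectories from $\mathcal C_p$. Lemma \ref{lm:limit} identifies their accumulation points, and $f$ is nonincreasing along them.

Finally, on $\cO$ a unit minimizer satisfies $4xSy^\top=zSz^\top-dSd^\top<0$. Hence
\[
\|X-M\|\ge wU_*^\top(M-X)V_*w^\top=1-xSy^\top>1.
\]
So $g_p$ is the embedded metric on $\{\|X-M\|\le1\}$. \done

\begin{remark}{\bf (Equal Hessian Spectra)}
The metric $g_p$ agrees with the embedded metric near the only FOSP. Thus the two Hessian spectra coincide at every FOSP of \eqref{eq:problem}, while the flows behave differently. This does not conflict with the flow identities in \cite[Remark 10]{LLZ}, whose metrics have gap coefficients $(1,1)$ at every point. It shows that an extension of those identities needs information away from the stationary points.
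\end{remark}

\section{A Matching Bound for Gap Ratios at Most Two}\label{sec:upper}

In this section, $a$ and $b$ are given by \eqref{eq:ab}. The condition $\vt_1>\pi/4$ is equivalent to $\Sym(U_*^\top XV_*)\succ0$, because $wU_*^\top XV_*w^\top=xSy^\top$.

\begin{proposition}[A Region That Is Safe for Every Metric]\label{prop:safe}
Let $1\le K\le2$ and $g\in\cG_K$. If $\|X_1\|\le1$ and $\Sym(U_*^\top X_1V_*)\succ0$, then the solution of \eqref{eq:flow} from $X_1\in\cM_r$ exists for all $t\ge0$ and converges to $M$.
\end{proposition}

\pf{Proposition \ref{prop:safe}} {\bf Step 1.} We first show that $\|S\|\le a$. The inequality $(A-\Lambda^{-1}I)(\Lambda I-A)\succeq0$ says that $A^2\preceq2aA-I$. For a unit vector $v$, this gives Kantorovich's inequality
\[
|vA|^2\le2a\,vAv^\top-1\le a^2(vAv^\top)^2 .
\]
If $v$ is a top eigenvector of $S$, then
\[
v\dot Sv^\top=vACv^\top-\|S\|\,vAv^\top\le(a-\|S\|)\,vAv^\top.
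\]
Since initially $\|S\|\le1\le a$, the claim follows.

{\bf Step 2.} For fixed $w$, put $Q=xSy^\top$. By \eqref{eq:flow},
\[
\dot Q+aQ=xAx^\top+yBy^\top-x(A-aI)Sy^\top-xCBy^\top .
\]
Let $u_1=|x|/\sqrt\Lambda$ and $u_2=(yBy^\top)^{1/2}\ge|y|/\sqrt\Lambda$. The right side is at least
\[
u_1^2+u_2^2-\Lambda(1+ab)u_1u_2 .
\]
For $K\le2$ we have $\Lambda(1+ab)\le11\sqrt2/8<2$. So there is $c_0>0$ with
\begin{equation}\label{eq:Q}
\dot Q+aQ\ge c_0(|x|^2+|y|^2).
\end{equation}
Let $q(t)$ be the least eigenvalue of $\Sym(FSG^\top)$. Then $\sigma_r(X(t))\ge q(t)\ge e^{-at}q(0)>0$, and the solution exists for all time.

{\bf Step 3.} Suppose $X(t)\not\to M$. By Lemma \ref{lm:limit} and continuity, $X(t)$ approaches $\cS\setminus\{M\}$. Hence $q(t)\to0$.

Consider any subsequential limit of $(U,S,V)$. It satisfies $USV^\top=U_*\Pi V_*^\top$ for an orthogonal projector $\Pi$. Thus $S^2=S$, $US=U_*\Pi G$ and $VS=V_*\Pi F$. It follows that
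\[
FS=FS^2=\Pi GS=\Pi F=GS,\qquad F^\top FS=U^\top P_{U_*}US=S .
\]
By compactness, $F^\top FS-S\to0$ and $F^\top GS-S\to0$ along the trajectory.

Now let $w$ be any unit eigenvector for $q(t)$, so that $FSy^\top+GSx^\top=2qw^\top$. Multiplying by $F^\top$ gives
\[
Sz^\top=2qx^\top+o(|x|+|y|)=o(|x|+|y|).
\]
Therefore $4q=zSz^\top-dSd^\top\le o(|x|^2+|y|^2)$, uniformly over these $w$. By \eqref{eq:Q}, $\dot Q\ge0$ for all such $w$ once $t$ is large. The right derivative of $q$ is the minimum of these values, so $q$ is eventually nondecreasing. This contradicts $0<q(t)\to0$. \done

\begin{theorem}[Upper Bound on the Failure Probability]\label{th:upper}
Fix $r\ge1$ and $1\le K\le2$. For the gradient flow of \eqref{eq:problem} from \eqref{eq:init},
\[
\limsup_{p\to\infty}\ \sup_{g\in\cG_K}\bbP\big(X(t)\not\to M\big)\le\Phi_r(K).
\]
\end{theorem}

\pf{Theorem \ref{th:upper}} Fix a small $\delta>0$. Consider the event that $(F_0,G_0,I)$ has $\vt_1\ge\alpha_K+2\delta$ and the singular values of $[F_0\ \,G_0]$ lie in $[\delta,1/\delta]$. Its probability tends to $1-\Phi_r(K)$ as $\delta\to0$. After discarding an event of probability $o(1)$, the error in Lemma \ref{lm:init} is bounded by a deterministic $o(1)$. We show that for large $p$ the flow then succeeds under every $g\in\cG_K$.

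Fix $T$ and consider \eqref{eq:rescaled} on $[0,T]$. While $\|\hat S-I\|\le1/2$, the coefficients of the linear equations for $\hat F,\hat G$ are bounded, because $\|C\|\le1$. So $\hat F,\hat G$ are bounded, $C=O(1/p)$, and $\hat S',\hat\Omega=O(s+1/p)$. Thus the solution exists on $[0,T]$, $\hat S=I+o(1)$, and the rows satisfy
\[
(x,y)'=(yB,\,xA)+o(|x|+|y|),
\]
uniformly in $w$ and $g$.

Let $\tilde\vt(w)=\arctan(|z|/|d|)$. Its gradient with respect to $(z,d)$ has norm $(|z|^2+|d|^2)^{-1/2}$. So Lemma \ref{lm:angle} gives $\tilde\vt'\ge a\sin2\tilde\vt-b-o(1)$ whenever $0<\tilde\vt<\pi/2$. Since $b/a\le1/3$, the function $a\sin2\vt-b$ has a positive minimum on $[\alpha_K+\delta,\pi/3]$. Initially every row has $\tilde\vt\ge\alpha_K+\delta$. Hence, for $T$ depending only on $\delta$ and $K$, every row has $\tilde\vt\ge\pi/3$ at $\tau=T$.

At that time $xy^\top=\frac14(|z|^2-|d|^2)\ge\frac18(|z|^2+|d|^2)$. As $\hat S=I+o(1)$, we get $xSy^\top>0$ for every $w\ne0$. Also $\|X\|\le2s\le1$, so Proposition \ref{prop:safe} applies. \done

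Theorems \ref{th:lower} and \ref{th:upper} and Proposition \ref{prop:law} together give the following.

\begin{corollary}[Exact Failure Law]\label{cor:exact}
For \eqref{eq:problem} and \eqref{eq:init}, with $r\ge1$ fixed and $1\le K\le2$,
\[
\lim_{p\to\infty}\ \sup_{g\in\cG_K}\bbP\big(X(t)\not\to M\big)=\Phi_r(K).
\]
Let $K=K_r\in[1,2]$ and $r\to\infty$. This limit tends to $0$ if and only if $r(K_r-1)\to0$, and it tends to $1$ if and only if $r(K_r-1)\to\infty$.
\end{corollary}

\section{The Full-rank Factorization}\label{sec:q1}

The geometry $\cM_r^{q_1}$ of \cite{LLZ} uses $X=LR^\top$ and the metric $\tr(W_{L,R}\theta_L^\top\theta_L)+\tr(V_{L,R}\theta_R^\top\theta_R)$. Here dependence on both factors is already part of the definition. Its gradient flow is
\begin{equation}\label{eq:q1}
\dot X=\cA(M-X)+(M-X)\cB,\qquad \cA=LV_{L,R}^{-1}L^\top,\quad\cB=RW_{L,R}^{-1}R^\top .
\end{equation}
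Write $\cA=UAU^\top$ and $\cB=VBV^\top$ as before. Every pair of Section \ref{sec:metrics} arises in this way, by taking $V_{L,R}=L^\top UA^{-1}U^\top L$ and $W_{L,R}=R^\top VB^{-1}V^\top R$.

Let $\cG_K^{q_1}$ consist of the metrics with $\Lambda^{-1}I\preceq A,B\preceq\Lambda I$. By \cite[Theorem 5]{LLZ}, their gap coefficients lie in $[\Lambda^{-1},2\Lambda]$. The class $\cG_1^{q_1}$ contains only the scaled metric $W_{L,R}=R^\top R$, $V_{L,R}=L^\top L$.

\begin{proposition}[Perturbations of the Scaled Metric]\label{prop:q1}
For $1\le K\le2$ and every $r$, Theorem \ref{th:upper} holds with $\cG_K^{q_1}$ in place of $\cG_K$. For $r=1$, the bound is attained in the limit.
\end{proposition}

\pf{Proposition \ref{prop:q1}} The only change in \eqref{eq:ode} is that $A(C-S)$ becomes $A(C-S)+(C-S)B$. Lemma \ref{lm:limit}, the limit system and the proof of Theorem \ref{th:upper} are unaffected. In Step 1 of Proposition \ref{prop:safe}, apply the same estimate to $B$ as well. In Step 2,
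\[
\dot Q+2aQ=xAx^\top+yBy^\top-x\big((A-aI)S+S(B-aI)\big)y^\top\ge(\Lambda^{-1}-ab)(|x|^2+|y|^2).
\]
Since $ab\le3/8<\Lambda^{-1}$, this replaces \eqref{eq:Q}, and Step 3 goes through as written.

For $r=1$, take $w=1$ and let $\ell(x)=-\log(1-x^2)$. The equations give
\[
\frac{d}{dt}\ell(x)=\frac{2xyB}{S},\qquad\frac{d}{dt}\ell(y)=\frac{2xyA}{S},\qquad\dot S=(A+B)(xy-S).
\]
Consider the open set where $|x|,|y|<1$, $xy<0$ and $\nu=\ell(x)/\ell(y)\in(1/K,K)$. On it take $B=\sqrt\nu$ and $A=1/\sqrt\nu$. Then $\nu$ is constant and $\ell(x)$ decreases. Since $|xy|\le\ell(x)/\sqrt\nu$,
\[
\frac d{dt}\log\ell(x)\ge-\frac2S,\qquad\frac d{dt}\frac1S\ge\frac2S .
\]
So $\log\ell(x)+1/S$ is nondecreasing. The trajectories from any compact subset therefore stay in a subset of this open set that is closed in $\cM_1$. Cut off the weights as in Step 4 of Theorem \ref{th:lower}. These trajectories keep $\langle M,X\rangle=Sxy<0$, so they fail.

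The compact subset can carry all but an arbitrarily small part of the probability of the open set. By Lemma \ref{lm:init}, that probability tends to
\[
\bbP(F_0G_0<0,\ 1/K<F_0^2/G_0^2<K)=\bbP\Big(\frac{|F_0+G_0|}{|F_0-G_0|}<\frac{\Lambda-1}{\Lambda+1}\Big).
\]
This equals $\Phi_1(K)$, because $\tan\alpha_K=(\Lambda-1)/(\Lambda+1)$. \done

\section{Conclusion and Discussions}\label{sec:conclusion}

For the problem \eqref{eq:problem} with small Gaussian initialization and $p\to\infty$, we have determined what a gap ratio $K\le2$ guarantees over the weighted subspace-projection metrics. The worst-case failure probability is the distribution function of a smallest principal angle, and it passes from zero to one in the window $K-1\asymp1/r$. So sandwich inequalities with a fixed gap ratio above one cannot, by themselves, transfer high-probability global convergence uniformly in the rank.

The failing metrics are built from the target $M$. They limit what follows from gap coefficients alone, and do not show that a commonly used metric fails. Our results also concern flows only, and do not cover iterations with a fixed step size.

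Several questions remain. First, we have no matching upper bound for $K>2$, and no quantitative bound on how large $p$ must be. Second, the row structure in \eqref{eq:ode} uses the equality of the nonzero singular values of $M$, so other targets need a new argument. Third, we have not proved the lower bound for $\cG_K^{q_1}$ when $r\ge2$. Finally, it would be useful to know whether weights that depend only on $Y$, or that are orthogonally invariant, restore the transfer of convergence.

\appendix

\section{Additional Proofs in Section \ref{sec:procedure}}\label{app:law}

\pf{Proposition \ref{prop:law}} For $r=1$ the angle is uniform on $[0,\pi/2]$, which gives the first claim. In general, $Z=(F_0+G_0)/\sqrt2$ and $D=(F_0-G_0)/\sqrt2$ are independent standard Gaussian matrices. By \cite[Theorem 3.3.4]{Mui}, the unordered numbers $\lambda_i=\cos^2\vt_i$ have joint density on $(0,1)^r$ proportional to
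\[
\prod_i\lambda_i^{-1/2}(1-\lambda_i)^{-1/2}\prod_{i<j}|\lambda_i-\lambda_j| .
\]
Integrate over $(0,\eta)^r$, substitute $\lambda_i=\eta u_i$, and use $(1-\eta u_i)^{-1/2}\le(1-u_i)^{-1/2}$. This gives
\[
\bbP(\max_i\lambda_i<\eta)\le\eta^{r/2+r(r-1)/2}=\eta^{r^2/2}.
\]
Taking $\eta=\cos^2\alpha_K$ proves the second claim.

For the limit, note that $\tan\vt_1=1/\|Z^{-1}D\|$. We use Edelman's theorem \cite{Ede}, which states that
\begin{equation}\label{eq:edelman}
\lim_{r\to\infty}\bbP\big(\sqrt r\,\sigma_r(Z)>u\big)=e^{-u-u^2/2},\qquad u\ge0 .
\end{equation}
We also use the Chevet--Gordon bound $\mathbb E\|TD\|\le\sqrt r\|T\|+\|T\|_\F$, valid for every fixed $r\times r$ matrix $T$ \cite[Proposition 10.1]{HMT}.

First we show that $\|Z^{-1}\|_\F/\sqrt r$ is bounded in probability. Let $v$ be an independent standard Gaussian row. By rotation invariance, $|vZ^{-1}|$ has the law of $|v|/|v_0|$, where $v_0$ is an independent standard Gaussian scalar. Indeed, the norm of the first row of $Z^{-1}$ is the reciprocal of the distance from the first column of $Z$ to the span of the others. Given $Z$, the Paley--Zygmund inequality gives $|vZ^{-1}|^2\ge\|Z^{-1}\|_\F^2/2$ with probability at least $1/12$. Therefore
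\[
\bbP(\|Z^{-1}\|_\F>u\sqrt r)\le12\,\bbP\big(|v|/|v_0|>u\sqrt{r/2}\big),
\]
which tends to zero as $u\to\infty$, uniformly in $r$.

Next, testing on a top singular vector of $Z^{-1}$ gives $\|Z^{-1}D\|\ge\|Z^{-1}\|\chi_r$. Here $\chi_r$ is independent of $Z$ and has the chi distribution with $r$ degrees of freedom. Since $\mathbb E\chi_r\ge\sqrt r-1$, the nonnegative difference of the two sides has conditional mean at most $2\|Z^{-1}\|_\F$. Hence
\[
\frac1{r\tan\vt_1}=\frac1{\sqrt r\,\sigma_r(Z)}\cdot\frac{\chi_r}{\sqrt r}+o_{\bbP}(1).
\]
So $r\tan\vt_1$ has the limit law in \eqref{eq:edelman}. Finally, $r\tan\alpha_{1+c/r}\to c/4$, which proves the last claim. \done

\end{document}
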